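\documentclass[hidelinks]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RR}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A short convergence proof for gradient-type subspace iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives an elementary proof of a theorem of Alimisis, Saad and
Vandereycken: gradient descent with exact line search on the Grassmann manifold
converges linearly to the dominant invariant subspace of a symmetric matrix, once
the initial distance is of the order of the square root of the spectral gap. The
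proof has two steps. After a shift of the matrix, orthonormalization can only
lower the objective, which gives sufficient decrease. By the Cauchy--Binet
formula, the error and the squared gradient norm are the mean and the variance of
one probability distribution, which gives Temple's inequality for subspaces. No
Riemannian geometry is used, and no angles have to be controlled along the
iteration. The argument also gives a better rate on a larger set of starting
points.
\end{abstract}

\textbf{AMS:} 15A18, 65F15

\section{Introduction}

Many eigenvalue computations, from dimension reduction to electronic structure,
require only an invariant subspace of a symmetric matrix $A$. The subspace that
belongs to the $p$ largest eigenvalues maximizes a partial trace, so it can be
sought by optimization on the Grassmann manifold \cite{EAS}. Alimisis, Saad and
Vandereycken \cite{ASV} showed that a gradient method with exact line search can
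be implemented efficiently for this problem. Their main theoretical result
\cite[Theorem~8]{ASV} is an explicit linear rate of convergence from any starting
point within distance $\frac{2}{\pi}\sqrt{\delta/L}$ of the solution, where
$\delta$ is the spectral gap and $L$ is the width of the spectrum.

The proof in \cite{ASV} takes four facts from \cite{AV}: a bound on the spectral
norm of the gradient, geodesic smoothness, quadratic growth, and gradient
dominance. The last of these comes from a weak convexity property, established
with the Riemannian logarithm and the CS decomposition. Wang, Hu and Wai
\cite{WHW} have since found the sharp form of gradient dominance, using a
commutator identity and again the CS decomposition. In both forms the constant
depends on the largest principal angle to the solution. A convergence proof must
therefore also keep this angle under control at every iterate.

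One may ask whether the angles are needed at all. For $p=1$ they are not. Temple's
inequality \cite{Temple,Kato} bounds the residual from below in terms of the
Rayleigh quotient alone, and bounds of this kind are an established tool for
single-vector gradient eigensolvers; see, e.g., \cite{KN}. Block versions can be
obtained from Schur complements; see \cite{Grubisic} and the references there.

This note observes that the classical proof of Temple's inequality applies
directly to subspaces if eigenvalues are replaced by sums of $p$ eigenvalues.
Together with a short estimate for one step of the method, this shows that the
errors $e_k$ in the trace satisfy
\[
  e_{k+1}\le e_k-\frac{e_k(\delta-e_k)}{L},
\]
and the theorem can be read off from this scalar recursion. The passage to sums of
eigenvalues is itself classical. It amounts to viewing a subspace as a single
vector in an exterior power, as was done recently for streaming principal
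component analysis in \cite{PRS}. We need it only in the form of the Cauchy--Binet
formula, and no result from the papers cited above is used in the proofs.

Section~\ref{sec:background} fixes the notation and recalls the method.
Section~\ref{sec:conv} contains the convergence analysis.

\section{Background and notation}\label{sec:background}

We keep the notation and the scaling of \cite{ASV}, so that constants can be
compared directly.

\subsection{Notation and assumptions}

Let $A\in\RR^{n\times n}$ be symmetric with eigenvalues
$\lambda_1\ge\cdots\ge\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. Fix
$1\le p<n$ and set
\[
  \delta=\lambda_p-\lambda_{p+1},\qquad L=\lambda_1-\lambda_n,\qquad
  V_\alpha=[v_1,\dots,v_p].
\]
We assume $\delta>0$, so that $0<\delta\le L$. Nothing below is affected by an
orthogonal change of coordinates in $\RR^n$. We may therefore take
$A=\diag(\lambda_1,\dots,\lambda_n)$, with the $v_i$ as coordinate vectors.

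Throughout, $X\in\RR^{n\times p}$ satisfies $X^TX=I$. The objective function is
$\phi(X)=-\frac12\Tr(X^TAX)$, and $\phi^*=\phi(V_\alpha)$. It is convenient to
work with the error in the trace,
\[
  e(X)=2\,(\phi(X)-\phi^*)=\lambda_1+\cdots+\lambda_p-\Tr(X^TAX).
\]

The principal angles $\theta_1\le\cdots\le\theta_p$ in $[0,\pi/2]$ are the angles
whose cosines are the singular values of $V_\alpha^TX$, and
$\dist^2(X,V_\alpha)=\sum_j\theta_j^2$. They serve only to translate between
distances and errors, which is done by the usual argument for Ky Fan's principle
\cite{Fan}. Let $r_i\in[0,1]$ be the squared norm of the $i$th row of $X$. Since
$\sum_i r_i=p$ and $\sum_{i\le p}r_i=\|V_\alpha^TX\|_F^2$, we have
\[
  e(X)=\sum_{i\le p}\lambda_i(1-r_i)-\sum_{i>p}\lambda_i r_i,\qquad
  \sum_{i\le p}(1-r_i)=\sum_{i>p}r_i=\sum_j\sin^2\theta_j .
\]
Therefore
\begin{equation}\label{eq:angles}
  0\le\delta\sum_j\sin^2\theta_j\le e(X)\le L\sum_j\sin^2\theta_j .
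\end{equation}

\subsection{The gradient method}

With $C=X^TAX$, the gradient of $\phi$ on the Grassmann manifold is the negative
residual $G=\grad\phi(X)=-(AX-XC)$. Multiplying out gives
\begin{equation}\label{eq:G}
  X^TG=0,\qquad G^TG=-G^TAX=X^TA^2X-C^2 .
\end{equation}
A step of length $\mu$ leads to the polar factor of $X-\mu G$, which is
\[
  X(\mu)=(X-\mu G)(I+\mu^2G^TG)^{-1/2}.
\]
The \emph{gradient method} of \cite[Algorithm~2]{ASV} sets $X_{k+1}=X_k(\mu_k)$,
where $\mu_k$ minimizes $\phi(X_k(\mu))$ over $\mu\ge0$.\footnote{As explained in
\cite{ASV}, the minimum is attained in the interval searched there. Indeed, in an
eigenbasis of $G^TG$, with eigenvalues $\beta_i$, the function $\phi(X(\mu))$ is a
sum of terms $-\frac12(\alpha_i+2\beta_i\mu+\gamma_i\mu^2)/(1+\beta_i\mu^2)$. Those
with $\beta_i=0$ have $\gamma_i=0$ and are constant. Each of the others decreases
up to the positive root $\xi_i$ of
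$\beta_i^2\mu^2-(\gamma_i-\alpha_i\beta_i)\mu-\beta_i$ and increases afterwards.
For $G\ne0$ it thus suffices to search $[\min\xi_i,\max\xi_i]$. For $G=0$ the
iterate does not move.} The only property of this line search that we use is
\begin{equation}\label{eq:ls}
  \phi(X_{k+1})\le\phi(X_k(1/L)).
\end{equation}
We write $e_k=e(X_k)$ and $G_k=\grad\phi(X_k)$.

\section{Convergence of the gradient method}\label{sec:conv}

We first bound the progress in one step from below by the size of the gradient.
We then bound the gradient from below in terms of the error. Both bounds hold at
every $X$.

\subsection{Global convergence of the gradients}

Orthonormalizing $X-\mu G$ shrinks it. If the objective is written as a positive
semidefinite form, the orthonormalization can therefore be dropped from the
estimate. A similar observation is familiar from projection methods for harmonic
maps \cite{Alouges}.

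\begin{lemma}\label{lem:descent}
Every step of the gradient method satisfies $e_{k+1}\le e_k-\|G_k\|_F^2/L$.
\end{lemma}

\begin{proof}
We omit the index $k$. The matrix $H=\lambda_1I-A$ satisfies
$0\preceq H\preceq LI$, and on matrices with orthonormal columns $\Tr(X^THX)$
differs from $e(X)$ by a constant. Also, $G^THX=G^TG$ by \eqref{eq:G}. Put
$Y=X-\mu G$. Since $Y^THY\succeq0$ and $(I+\mu^2G^TG)^{-1}\preceq I$,
\begin{align*}
  \Tr\big(X(\mu)^THX(\mu)\big)
  &=\Tr\big((I+\mu^2G^TG)^{-1}\,Y^THY\big)\\
  &\le\Tr(Y^THY)
  \le\Tr(X^THX)-2\mu\|G\|_F^2+\mu^2L\|G\|_F^2 .
\end{align*}
Now take $\mu=1/L$ and use \eqref{eq:ls}.
\end{proof}

The global results \cite[Theorem~4 and Proposition~5]{ASV} follow at once, with
the constant $2$ in place of $5/2$. They are not needed in the sequel.

\begin{proposition}
For any $X_0$, the gradients $G_k$ tend to zero, and for all $K\ge1$
\[
  \min_{0\le k<K}\|G_k\|_F^2\le\frac{2L\,(\phi(X_0)-\phi^*)}{K}.
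\]
\end{proposition}

\begin{proof}
Summing Lemma~\ref{lem:descent} gives
$\sum_{k<K}\|G_k\|_F^2\le L(e_0-e_K)\le Le_0$.
\end{proof}

\subsection{Local linear convergence}

For $p=1$ the next lemma is Temple's inequality. The weights in its proof form a
determinantal probability measure \cite{Lyons}. The two moment formulas are
standard for such measures, and we derive them directly.

\begin{lemma}\label{lem:temple}
At every $X$ we have $\|G\|_F^2\ge e(X)\,(\delta-e(X))$.
\end{lemma}

\begin{proof}
For each set $J\subset\{1,\dots,n\}$ of $p$ indices, let $X_J$ be the $p\times p$
matrix formed by the corresponding rows of $X$, and put
\[
  w_J=\det(X_J)^2,\qquad \lambda_J=\sum_{i\in J}\lambda_i .
\]
The Cauchy--Binet formula $\det(Z^TZ)=\sum_J\det(Z_J)^2$, applied to
$Z=\exp(tA/2)X$, reads
\[
  \sum_Jw_J\exp(t\lambda_J)=\det M(t),\qquad M(t)=X^T\exp(tA)X .
\]
Setting $t=0$ shows that the $w_J$ sum to one. Take logarithms and differentiate
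once and twice at $t=0$. The left side yields the mean and the variance of
$\lambda_J$ under the weights $w_J$. On the right side,
\[
  (\log\det M)'=\Tr(M^{-1}M'),\qquad
  (\log\det M)''=\Tr\big(M^{-1}M''-(M^{-1}M')^2\big),
\]
with $M(0)=I$, $M'(0)=C$ and $M''(0)=X^TA^2X$. So the mean is $\Tr C$, and the
variance is $\Tr(X^TA^2X-C^2)=\|G\|_F^2$ by \eqref{eq:G}.

Hence $z_J=\lambda_1+\cdots+\lambda_p-\lambda_J$ has mean $e(X)$ and variance
$\|G\|_F^2$. For $J=\{1,\dots,p\}$ we have $z_J=0$. Any other $J$ arises by
exchanging one or more indices $\le p$ for indices $>p$, so $z_J\ge\delta$. In
both cases $z_J^2\ge\delta z_J$. Averaging this inequality gives
$\|G\|_F^2+e(X)^2\ge\delta\,e(X)$.
\end{proof}

The inequality can also be deduced from \eqref{eq:angles} and the bound
$\|G\|_F^2\ge\delta\cos^2\theta_p\,e(X)$ of \cite[Proposition~1]{WHW}. The gain
here is the direct proof, and a right side that involves only the quantity which
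the line search decreases. The main result is now immediate. Its part~(b) is
\cite[Theorem~8]{ASV}.

\begin{theorem}\label{thm:main}
Let $X_k$ be the iterates of the gradient method, and let $c_Q=2/\pi^2$.
\begin{enumerate}
\item[(a)] If $e_0<\delta$, then for all $k\ge0$
\[
  \phi(X_k)-\phi^*\le\Big(1-\frac{\delta-e_0}{L}\Big)^k(\phi(X_0)-\phi^*).
\]
\item[(b)] If $\dist(X_0,V_\alpha)\le\sqrt{2c_Q\delta/L}$, then
$e_0\le2c_Q\delta$, and for all $k\ge0$
\[
  \phi(X_k)-\phi^*\le\Big(1-c_Q\frac{2\delta}{5L}\Big)^k(\phi(X_0)-\phi^*).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have $0\le e_k\le e_0$ by \eqref{eq:angles} and Lemma~\ref{lem:descent}. The
two lemmas then give
\[
  e_{k+1}\le\Big(1-\frac{\delta-e_k}{L}\Big)e_k
  \le\Big(1-\frac{\delta-e_0}{L}\Big)e_k .
\]
The factor on the right is nonnegative because $\delta\le L$, and (a) follows by
induction. In case (b), \eqref{eq:angles} gives
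$e_0\le L\dist^2(X_0,V_\alpha)\le2c_Q\delta$. Since $c_Q\le5/12$, we get
$\delta-e_0\ge(1-2c_Q)\delta\ge\frac25c_Q\delta$, and (a) applies.
\end{proof}

The proof shows that the constant $\frac25c_Q\approx0.08$ in (b) can be raised to
$1-2c_Q\approx0.59$. It also covers the value $c_Q=4/\pi^2$ used in \cite{AV},
which is still below $5/12$. The threshold $\delta$ in (a) is best possible: at
$X_0=[v_1,\dots,v_{p-1},v_{p+1}]$ we have $e_0=\delta$ and $G_0=0$, so the method
stays at the wrong subspace.

As in \cite{ASV}, the rate translates into a bound on the number of iterations.

\begin{corollary}
Let $0<e_0<\delta$ and $0<\varepsilon<1$. Then
$\dist(X_k,V_\alpha)\le\varepsilon$ whenever
\[
  k\ge\frac{L}{\delta-e_0}\,\log\frac{\pi^2e_0}{4\delta\varepsilon^2}.
\]
Under the hypothesis of Theorem~\ref{thm:main}(b), it is enough that
$k\ge4(L/\delta)\log(1/\varepsilon)$.
\end{corollary}

\begin{proof}
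From $\theta\le\frac\pi2\sin\theta$ on $[0,\pi/2]$, \eqref{eq:angles} and
Theorem~\ref{thm:main}(a),
\[
  \dist^2(X_k,V_\alpha)\le\frac{\pi^2e_k}{4\delta}
  \le\frac{\pi^2e_0}{4\delta}\exp\Big(-k\,\frac{\delta-e_0}{L}\Big).
\]
This proves the first claim. In case (b) we have $\pi^2e_0\le4\delta$ and
$\delta-e_0\ge\delta/2$, which gives the second.
\end{proof}

\section{Conclusion}

The local linear convergence of gradient-type subspace iteration follows from two
elementary inequalities: orthonormalization does not increase the shifted trace,
and $z^2\ge\delta z$ for $z\in\{0\}\cup[\delta,\infty)$. The resulting rate holds
on the whole set $\phi(X_0)-\phi^*<\delta/2$, which contains the ball considered
in \cite{ASV}. Since only \eqref{eq:ls} was used, the same bounds hold for the
fixed step $1/L$ and for any inexact line search that does at least as well as
this step.

\end{document}
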